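# Sharp Complexity Bounds for the Taylor–Bernstein Inner Approximation Algorithm in Path-Constrained Dynamic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Taylor–Bernstein algorithm of Chang, Jiang, Li and Fu satisfies path constraints at all times and is known to stop after finitely many iterations. We determine its worst-case cost on problems with bounded derivatives, a Slater point and bounded multipliers. Fix the Taylor order $q\ge3$ and the Bernstein degree, let $\epsilon$ be the KKT tolerance, and let the Log-Sum-Exp parameter $\rho$ give a bias of at most $3\epsilon/4$. The worst-case numbers of iterations and of constraints are then $\Theta(\min\{(\rho/\epsilon)^{1/3},1/\epsilon\})$. The best $\rho$ therefore gives $\Theta(\epsilon^{-2/3})$, whatever the order. For convex problems and $\rho$ of order $1/\epsilon$, the worst case is $\Theta(\epsilon^{-1/2})$. We give two small modifications, each of which attains $O(\epsilon^{-1/2})$ without convexity. If the subproblem solver may return any local minimizer, no symmetric convex smoothing and no stopping test lowers this exponent. The hard instances have one or two controls and depend on $\epsilon$ and on the smoothing.

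## 1. Introduction

Safety limits in process control, robotics and trajectory planning must hold at every instant, whereas a nonlinear programming solver accepts only finitely many constraints. Imposing the limits on a grid leaves the intermediate times unprotected. Still [2] bounded the resulting error for semi-infinite programs in terms of the grid width, but the discretized solutions need not be feasible.

Two lines of work restore feasibility. Fu et al. [3] restrict the right-hand side of the constraint and add points of largest violation until an approximate KKT point is found. Inner approximation methods, such as that of Floudas and Stein [4], bound the constraint from above on each subinterval and refine the active subintervals, so every iterate is feasible. Bernstein coefficients are a natural source of such bounds. Their conservatism has been reduced by flexible subintervals [5] and by nonlinear coefficient tests [6].

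Chang, Jiang, Li and Fu [1] combine a Taylor expansion of order $q$, Bernstein coefficients and Log-Sum-Exp (LSE) smoothing into one differentiable constraint per subinterval, and they prove finite termination. Their subdivision rule aims at widths of order $\epsilon^{1/q}$. This suggests that a high order should make the cost almost independent of the tolerance $\epsilon$.

To our knowledge, no upper or lower rate is known for this algorithm. The nearest quantitative results concern other questions. Kousik et al. [7] bound the work of Bernstein branch-and-bound for polynomial programs. Samakhoana and Grimmer [8] show that LSE has nearly the least bias for its smoothness. Our contributions are as follows.

- We show that the worst-case cost of the algorithm is $\Theta(\min\{(\rho/\epsilon)^{1/3},1/\epsilon\})$ for every fixed $q\ge3$, under Assumptions 1–3 below and with bias at most $3\epsilon/4$. The lower bound holds when each subproblem is solved to its unique global minimizer. Increasing $\rho$ tightens the upper bound function but makes the worst case worse.

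- For convex problems and $\rho$ of order $1/\epsilon$, we show that the cost is $\Theta(\epsilon^{-1/2})$. The lower bound comes from a linear problem in one variable. For the number of constraints, it holds for every partition.

- We construct a smoothing and a stopping test, either of which reduces the general bound to $O(\epsilon^{-1/2})$. When any local minimizer may be returned, this is optimal over all symmetric convex smoothings and all tests that certify an approximate KKT point.

As is usual in worst-case analysis [9], the hard instances depend on the tolerance and the algorithm's parameters, while the constants in the assumptions stay fixed.

Section 2 states the problem. Section 3 constructs and analyzes the upper bound functions. Section 4 proves the upper bounds on the cost, and Section 5 gives the matching examples. Section 6 concludes.

## 2. Problem Statement and Preliminaries

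### 2.1. Problem Statement

After control parameterization and scaling of time, the problem is
$$
\min_{u\in U}\ \Phi(x(1))\quad\text{s.t.}\quad \dot x=f(x,u),\quad x(0)=x_0,\quad h(x(t),u)\le0\ \ (t\in I=[0,1]), \tag{1}
$$
where $U\subset\mathbb R^{n_u}$ is compact. We write $\phi(u)$ for the cost and $h(u,t)$ for the constraint along the trajectory. The symbol $\nabla$ denotes the gradient in $u$. Every smooth pair $(\phi,h)$ arises in this way: take $\dot x_1=1$, $\dot x_2=\phi(u)$, $x_0=0$ and $\Phi=x_2$.

We allow finitely many *breakpoints*, including $0$ and $1$. They cut $I$ into closed *pieces*, on each of which $h$ is smooth. This covers piecewise constant controls. It also covers several constraints with separate partitions, by placing their horizons end to end.

Fix integers $q\ge3$ and $r\ge q-1$.

**Assumption 1.** The diameter of $U$ is at most $M$. On every piece and for all $u\in U$, we have $|\partial_t^ih|\le M$ for $1\le i\le\max\{q,4\}$ and $\|\nabla\partial_t^ih\|\le M$ for $1\le i\le q-1$.

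A feasible $u$ is an *$\epsilon$-KKT point* if there are finitely many times $t_i$ and multipliers $\nu_i\ge0$ such that
$$
\Big\|\nabla\phi(u)+\sum_i\nu_i\nabla h(u,t_i)\Big\|\le\epsilon,\qquad h(u,t_i)\ge-\epsilon\ \text{ whenever }\nu_i>0. \tag{2}
$$

### 2.2. Preliminaries

Let $T$ be an interval with midpoint $t_T$ and width $\Delta=\Delta(T)$. Let $b_0,\dots,b_r$ be the degree-$r$ Bernstein coefficients of a polynomial $p$ on $T$, and let $\bar b$ be their average. We use the following standard facts [10].

- We have $p\le\max_jb_j$ on $T$, and $\bar b$ is the mean of $p$ over $T$.
- Raising the degree replaces the coefficients by convex combinations of them. In particular, the coefficients of $(t-t_T)^i$ have modulus at most $(\Delta/2)^i$.
- The coefficients of $t$ are $\xi_j=t_T+(j/r-1/2)\Delta$. On $[0,1]$, those of $t^2$ are $a_j=j(j-1)/(r(r-1))$.

Positive constants $C,c$, and those implicit in $O(\cdot)$, may depend on $q,r,n_u,M$, on the Slater margin $\gamma$ introduced below, and on the number $n_0$ of initial subintervals. They do not depend on $\epsilon$, on $\rho$ or on the smoothing.

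## 3. Construction of Path Constraint Upper Bound Functions

### 3.1. Upper Bound Function Construction

A *smoothing* is a differentiable, convex, permutation-invariant function $S:\mathbb R^{r+1}\to\mathbb R$ for which $S(b)-\max_jb_j$ is nonnegative and bounded. Its *bias* is $\delta=S(0)$, and its *weights* at $b$ are $w_j=\partial S/\partial b_j$.

Convexity along rays gives $w\cdot v\le\max_jv_j$ for every $v$, so $w$ is a probability vector. Hence $S$ is monotone and commutes with adding a constant to all entries. By symmetry, equal entries of $b$ receive equal weights. Monotonicity and the tangent planes at $0$ and at $b$ now give
$$
\delta+\bar b\le S(b)\le\delta+\max_jb_j,\qquad w\cdot b\ge S(b)-\delta. \tag{3}
$$

The smoothing used in [1] is
$$
S_\rho(b)=\frac1\rho\ln\sum_{j=0}^re^{\rho b_j},\qquad \delta=\frac{\ln(r+1)}\rho .
$$

We also introduce a *flat smoothing* with any prescribed bias $\delta>0$. Choose $\rho'$ so that $S_{\rho'}$ has bias $\delta/4$. Let $\psi$ be the convolution of $\max\{\delta,\cdot\}$ with a smooth even probability density supported in $[-\delta/2,\delta/2]$. Put
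$$
S^\flat(b)=\bar b+\psi\big(S_{\rho'}(b)-\bar b\big). \tag{4}
$$
The function $\psi$ is convex and nondecreasing. It equals $\delta$ on $(-\infty,\delta/2]$ and satisfies $0\le\psi(y)-y\le\delta$ for $y\ge0$. Thus $S^\flat$ is a smoothing with bias $\delta$. Its weights are exactly uniform whenever $\max_jb_j-\bar b\le\delta/4$.

For $T$ inside a piece, let $p$ be the Taylor polynomial of $h(u,\cdot)$ of degree $q-1$ at $t_T$, and let $b(u,T)$ be its Bernstein coefficients. As in [1], a bound $B_U\in[0,M]$ on the $q$th derivative gives $h\le p+\bar R(T)$ on $T$, where $\bar R(T)=B_U(\Delta/2)^q/q!$. The upper bound function is
$$
H(u,T)=S(b(u,T))+\bar R(T)\ \ge\ \max_{t\in T}h(u,t). \tag{5}
$$
For $S=S_\rho$, this is the function $H_{TB}$ of [1].

Write $h_t,h_{tt}$ for the time derivatives at $(u,t_T)$. By Section 2.2,
$$
b_j=h(u,t_T)+(\xi_j-t_T)h_t+O(\Delta^2|h_{tt}|+\Delta^3). \tag{6}
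$$
Together with (3) and $q\ge3$, this yields
$$
\delta+\frac1\Delta\int_Th(u,t)\,dt\ \le\ H(u,T)\ \le\ \delta+h(u,t_T)+\frac\Delta2|h_t|+C(\Delta^2|h_{tt}|+\Delta^3). \tag{7}
$$
We abbreviate
$$
\sigma=|h_t|+\Delta|h_{tt}|+\Delta^2 .
$$
All the numbers $b_j$ and $h(u,\xi_j)$ lie within $C\sigma\Delta$ of $h(u,t_T)$.

Let $\Pi$ be a partition whose nodes include the breakpoints. Call $T\in\Pi$ a *boundary* subinterval if $[t_T-\Delta,t_T+\Delta]$ contains a breakpoint, and an *interior* subinterval otherwise. For interior $T$, choose $T_\pm\in\Pi$ containing $t_T\pm\Delta$, and set
$$
D=\max\{\Delta(T_-),\Delta,\Delta(T_+)\},\qquad \omega(T)=\sqrt{\Delta D},\qquad \kappa=\max_{\operatorname{conv}(T_-\cup T_+)}|\partial_t^2h(u,\cdot)| .
$$
Note that $\Delta\le\omega(T)\le D\le1$. The next lemma shows that feasibility on nearby subintervals forces a small slope on an active one.

**Lemma 1.** Let $T$ be interior, with $H(u,T)=0$ and $H(u,T_\pm)\le0$. Then $\sigma\le C(\kappa D+\Delta^2)$. In particular, $\sigma\le CD$.

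*Proof.* By symmetry, assume $h_t\ge0$. Write $\Delta_+=\Delta(T_+)$. Apply the lower bound in (7) to $T_+$ and the upper bound to $T$:
$$
0\ge\delta+h(u,t_T)+h_t\,(t_{T_+}-t_T)-\tfrac\kappa2(\Delta+\Delta_+)^2,
$$
$$
0\le\delta+h(u,t_T)+h_t\,\Delta/2+C(\kappa\Delta^2+\Delta^3).
$$
The position of $T_+$ gives
$$
t_{T_+}-t_T-\frac\Delta2\ge\max\Big\{\frac{\Delta_+}2,\frac{\Delta-\Delta_+}2\Big\}\ge\frac{\Delta+\Delta_+}6 .
$$
Subtracting the two inequalities yields $h_t\le C(\kappa D+\Delta^2)$. The other two terms of $\sigma$ satisfy the same bound. ∎

### 3.2. Gradient Analysis

Assumption 1 and Section 2.2 also give
$$
b_j=h(u,\xi_j)+O(\Delta^2),\qquad \nabla H(u,T)=\sum_jw_j\nabla b_j=\sum_jw_j\nabla h(u,\xi_j)+O(\Delta^2). \tag{8}
$$
The stopping test of [1] replaces $\nabla H$ by the gradient at the midpoint. We denote the error by $e_T=\|\nabla H(u,T)-\nabla h(u,t_T)\|$.

**Lemma 2.** Every smoothing satisfies $e_T\le C\Delta$. For $S_\rho$, we have $e_T\le C(\Delta^2+\rho\sigma\Delta^2)$. For $S^\flat$, we have $e_T\le C\Delta^2$ whenever $\sigma\Delta\le c\delta$.

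*Proof.* Expanding (8) at $t_T$ gives
$$
e_T\le C\Delta^2+M\Big|\sum_jw_j(\xi_j-t_T)\Big| .
$$
The sum has modulus at most $\Delta/2$ and vanishes for uniform weights. Also $V:=\max_jb_j-\min_jb_j\le C\sigma\Delta$. These facts prove the first and last claims.

For $S_\rho$ with $\rho V\le1$, we have $|(r+1)w_j-1|\le2\rho V$, so the sum has modulus at most $\rho V\Delta$. If $\rho V>1$, the same bound is trivial. ∎

## 4. Algorithm Design and Complexity Analysis

### 4.1. Algorithm Description

The approximation problem on a partition $\Pi$ is
$$
\min_{u\in U}\ \phi(u)\quad\text{s.t.}\quad H(u,T)\le0\quad(T\in\Pi). \tag{9}
$$
We set both tolerances of [1] equal to $\epsilon$ and assume throughout that $\delta\le3\epsilon/4$. The experiments in [1] satisfy these conditions. Put
$$
\Delta_*=2\big(q!\,(\epsilon-\delta)/B_U\big)^{1/q},
$$
with $\Delta_*=\infty$ if $B_U=0$.

**Algorithm 1** ([1]). Start with a partition into $n_0$ subintervals whose nodes include the breakpoints. At iteration $k$:

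1. If (9) is feasible, compute a local minimizer $u^k$ and multipliers $\lambda_T$ on a set $A^k$ of at most $n_u$ active subintervals. Stop if (2) holds with the times $t_T$ and the multipliers $\lambda_T$. We call this the *midpoint test*.
2. *(Case 1)* If the test fails, divide each $T\in A^k$ into $\max\{2,\lceil\Delta(T)/\Delta_*\rceil\}$ equal parts.
3. *(Case 2)* If (9) is infeasible, bisect every subinterval.

We also consider the *weighted test*. It checks (2) with the times $\xi_j$ of each $T\in A^k$ and the multipliers $\lambda_Tw_j$. By (5), either test certifies an $\epsilon$-KKT point.

### 4.2. Complexity Analysis

**Assumption 2.** Some $u_s\in U$ satisfies $h(u_s,\cdot)\le-\gamma<0$ on $I$.

**Assumption 3.** At each iteration with (9) feasible, we have $\lambda_T\ge0$, $\sum_T\lambda_T\le M$ and
$$
\nabla\phi(u^k)+\sum_{T\in A^k}\lambda_T\nabla H(u^k,T)=0. \tag{10}
$$

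As in [1], stationarity is written without multipliers for $U$. The iterates in our examples are interior to $U$. From now on, $0<\epsilon\le\min\{1,\gamma\}/2$.

Call $T$ *selected* if it belongs to $A^k$ in a Case 1 iteration. It is then divided, so it is selected only once. Its type and the value $\omega(T)$ refer to the partition at that iteration.

**Lemma 3.** Let $0<\omega\le1$, and let $J$ be an interval of length $L$. In any run:

(a) at most $C\ln(2/\omega)$ selected boundary subintervals have $\Delta\ge\omega$;

(b) at most $C(L/\omega+\ln^2(2/\omega))$ selected interior subintervals have $t_T\in J$ and $\omega(T)\ge\omega$.

*Proof.* Say that $T$ has class $i$ if $2^{-i-1}<\Delta\le2^{-i}$. Each division at least halves the width. Hence the subintervals of one class that occur during a run have disjoint interiors. Each class contains $O(1)$ boundary subintervals, which proves (a).

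For (b), charge $T$ to a member $T'$ of $\{T_-,T,T_+\}$ of width $D$, and let $l$ be the class of $T'$. Then $2^{-l}\ge\omega$. Since $T'$ is within distance $2^{-l}$ of $J$, there are $O(1+2^lL)$ possible $T'$ in class $l$.

Given $T'$, the inequalities $\omega^22^l\le\Delta\le2^{-l}$ leave $O(1+\ln(2^{-l}/\omega))$ possible classes for $T$. Each of them contains $O(1)$ candidates, because $T$ is within distance $\Delta$ of an endpoint of $T'$. The total is at most
$$
C\sum_{0\le l\le\log_2(1/\omega)}(1+2^lL)\big(1+\ln(2^{-l}/\omega)\big)\le C\big(L/\omega+\ln^2(2/\omega)\big).\qquad∎
$$

**Theorem 1.** Under Assumptions 1–3, the number of iterations and the final number of subintervals of Algorithm 1 are:

(a) $O(\Gamma)$ for $S_\rho$ with the midpoint test, where $\Gamma=\min\{(\rho/\epsilon)^{1/3},1/\epsilon\}$;

(b) $O(\epsilon^{-1/2})$ for $S^\flat$ with $\delta=\epsilon/2$ and the midpoint test;

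(c) $O(\epsilon^{-1/2})$ for every smoothing with the weighted test.

*Proof.* *Occurrences of Case 2.* By (7), $H(u_s,T)\le-\gamma/2+C\Delta$. So (9) is feasible once all widths are below a constant, and Case 2 occurs $O(1)$ times.

*Occurrences of Case 1.* If $T$ is active, (7) gives
$$
h(u,t_T)\ge-\delta-C\sigma\Delta,\qquad h(u,\xi_j)\ge-\delta-C\sigma\Delta. \tag{11}
$$
By (10), the stationarity residual of the midpoint test is at most $\sum_T\lambda_Te_T$. If that test fails, some $T\in A^k$ therefore satisfies
$$
\sigma\Delta\ge c\epsilon\quad\text{or}\quad e_T\ge c\epsilon. \tag{12}
$$
Either alternative implies $\Delta\ge c\epsilon$. By Lemma 3(a), this $T$ is a boundary subinterval in only $O(\ln(1/\epsilon))$ iterations. In the remaining iterations, Lemma 1 gives
$$
\sigma\Delta\le C\omega(T)^2,\qquad \sigma\Delta^2\le C\omega(T)^3.
$$

For (a), Lemma 2 and (12) give $\omega(T)^2+\rho\,\omega(T)^3\ge c\epsilon$. The bound on the bias implies $\rho>1/\epsilon$, so $\omega(T)\ge c(\epsilon/\rho)^{1/3}$. Also $\omega(T)\ge\Delta\ge c\epsilon$. Thus $\omega(T)\ge c/\Gamma$, and Lemma 3(b) with $J=I$ bounds the number of such iterations by $O(\Gamma)$. The logarithmic terms are absorbed because $\Gamma\ge\epsilon^{-2/3}$.

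For (b), Lemma 2 shows that both alternatives in (12) fail if $\omega(T)^2/\epsilon$ is below a small constant. Hence $\omega(T)\ge c\sqrt\epsilon$, and Lemma 3(b) applies again.

For (c), equations (8), (10) and (11) show that failure of the weighted test requires $\sigma\Delta+\Delta^2\ge c\epsilon$ for some $T\in A^k$. Such a $T$ is a boundary subinterval with $\Delta\ge c\epsilon$ or an interior one with $\omega(T)\ge c\sqrt\epsilon$. Lemma 3 gives the bound.

*Number of subintervals.* A Case 1 iteration performs at most $n_u$ bisections. A division into more than two parts produces widths at most $\Delta_*$, so these divisions act on subintervals with disjoint interiors. Together they add at most $1/\Delta_*=O(\epsilon^{-1/3})$ subintervals. Case 2 doubles the count $O(1)$ times. ∎

**Remark 1.** The exponent $2/3$ comes from the term $\rho\sigma\Delta^2$ in Lemma 2. Near a contact point, $\sigma$ is of order $\Delta$. The LSE weights then move the effective evaluation time away from the midpoint by about $\rho\Delta^3$. Since $\rho>1/\epsilon$, making this shift $O(\epsilon)$ calls for $\Delta=O(\epsilon^{2/3})$.

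For convex problems, duality prevents this effect from occurring at many different times.

**Theorem 2.** In addition to Assumptions 1–3, suppose that $U$, $\phi$ and every $h(\cdot,t)$ are convex. Let $\rho\le\rho_0/\epsilon$ for a fixed $\rho_0$. Then Algorithm 1 with $S_\rho$ and the midpoint test uses $O(\epsilon^{-1/2})$ iterations and subintervals, with a constant that also depends on $\rho_0$.

*Proof.* By the proof of Theorem 1, it suffices to count Case 1 iterations. Let $\theta\in(0,1)$ be a small constant. The constants $C,c$ below do not depend on $\theta$.

Call a Case 1 iteration *fine* if its selected interior subintervals have $\omega(T)^2\le\theta\epsilon$ and its selected boundary subintervals have $\Delta\le\theta\epsilon$. By Lemma 3, all but $O((\theta\epsilon)^{-1/2})$ Case 1 iterations are fine.

*Step 1: a fine iteration has large curvature somewhere.* For small $\theta$, (11) and Lemma 1 show that the second condition in (2) holds. So stationarity fails, and some $T_k\in A^k$ has $\lambda_{T_k}e_{T_k}>\epsilon/n_u$. Write $\lambda_k$ for its multiplier.

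By Lemmas 1 and 2, the selected boundary subintervals satisfy $e_T\le C\theta\epsilon$. The selected interior ones satisfy
$$
e_T\le C(\Delta^2+\rho\Delta^4+\rho\kappa D\Delta^2)\le C\theta\epsilon+C\kappa D\Delta^2/\epsilon .
$$
For small $\theta$, it follows that $T_k$ is interior and
$$
\lambda_k\,\kappa D\Delta^2\ge c\epsilon^2. \tag{13}
$$
The bound $e_T\le C\Delta$ also gives $\omega(T_k)\ge c\epsilon$.

*Step 2: each fine iterate is nearly active on all the $T_k$.* Let $k$ be fine, let $T\in A^k$, and let $v$ be feasible for (1). Since $H(u^k,T)=0$ and $\Delta^2\le\epsilon$, equations (3) and (8) give
$$
\sum_jw_jh(u^k,\xi_j)\ge-C\epsilon .
$$
Using (8) and the convexity of $h$, we obtain
$$
\nabla H(u^k,T)\cdot(v-u^k)\le\sum_jw_j\big[h(v,\xi_j)-h(u^k,\xi_j)\big]+C\Delta^2\le-\min_{t\in T}|h(v,t)|+C\epsilon .
$$
By (10) and the convexity of $\phi$,
$$
\phi(v)-\phi(u^k)\ge\sum_{T\in A^k}\lambda_T\min_{t\in T}|h(v,t)|-C\epsilon .
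$$
Take $v=u^l$ for a fine iteration $l$, and add the same inequality with $k$ and $l$ exchanged. The objective values cancel, leaving
$$
\lambda_k\min_{t\in T_k}|h(u^l,t)|\le C\epsilon\qquad\text{for all fine }k,l. \tag{14}
$$

*Step 3: the $T_k$ form few clusters.* Fix $\omega=2^{-i}\sqrt{\theta\epsilon}$ with $i\ge0$, and consider the fine $k$ with $\omega/2<\omega(T_k)\le\omega$. Put
$$
d=\omega+\sqrt{\omega^3/(\theta\epsilon)} .
$$
Cut the pieces into $O(\epsilon^{-1/4})$ windows of length at most $\epsilon^{1/4}$. We claim that no window contains four of the midpoints $t_{T_k}$ at mutual distances at least $2d$.

Suppose otherwise. Among the four iterations, let $l$ have the least multiplier, and put $g=h(u^l,\cdot)$. By (14), each of the four subintervals contains a point where $|g|\le\alpha:=C\epsilon/\lambda_l$. These points lie in one piece and are at least $d$ apart. They span an interval of length $\ell$, where $3d\le\ell\le2\epsilon^{1/4}$.

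By the mean value theorem for divided differences, this interval contains a point where $|g''|\le4\alpha/d^2$ and a point where $|g'''|\le24\alpha/(d^2\ell)$.

Let $\Delta,D,\kappa$ now refer to $T_l$. The interval that defines $\kappa$ lies within $3D$ of the point chosen in $T_l$. Integrating $|g^{(4)}|\le M$ twice gives
$$
\kappa\le\frac{4\alpha}{d^2}+(\ell+3D)\Big(\frac{24\alpha}{d^2\ell}+M(\ell+3D)\Big)\le C\Big[\frac{\alpha}{d^2}\Big(1+\frac Dd\Big)+\sqrt\epsilon+D^2\Big].
$$
Now use $D\Delta^2\le\omega^3$, $D^2\Delta^2\le\omega^4$, $D\le1$ and $\omega\le d$. They give
$$
\lambda_l\,\kappa D\Delta^2\le C\big(\epsilon\,\omega^3/d^2+\sqrt\epsilon\,\omega^3+\omega^4\big)\le C\theta\epsilon^2 .
$$
For small $\theta$, this contradicts (13). Fix such a $\theta$. The claim follows.

*Step 4: counting.* By the claim, three intervals of length $4d$ cover the midpoints in each window. Lemma 3(b) therefore allows $O(\sqrt{\omega/\epsilon}+\ln^2(1/\epsilon))$ iterations per window. Sum over the windows and over the $O(\ln(1/\epsilon))$ dyadic values of $\omega$ between $c\epsilon$ and $\sqrt\epsilon$. The number of fine iterations is
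$$
O\Big(\epsilon^{-1/4}\big(\epsilon^{-1/4}+\ln^3(1/\epsilon)\big)\Big)=O(\epsilon^{-1/2}).\qquad∎
$$

## 5. Worst-Case Examples

Both examples, with the runs described below, satisfy Assumptions 1–3 with $M=5$ and $\gamma=1/2$.

**Example 1.** Let the initial partition consist of $n_0\ge2$ equal parts, and put $Y=[0,2/n_0]$. With $u=(v,y)\in U=[-1,1]\times Y$, consider
$$
\min\ -v+P(y)\quad\text{s.t.}\quad v-(t-y)^2\le0\quad(t\in I). \tag{15}
$$
The Taylor expansion is exact, so we take $B_U=0$ and Case 1 always bisects.

**Theorem 3.** Let $\epsilon$ be sufficiently small. In each part below, there is a smooth $P$ with $|P'|,|P''|\le1$ on $Y$ for which (15) has the stated property.

(a) For any $S_\rho$ with bias at most $3\epsilon/4$, Algorithm 1 with the midpoint test and globally solved subproblems uses at least $c\Gamma$ iterations and subintervals. In these iterations the global minimizer is unique.

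(b) For any smoothing with bias at most $3\epsilon/4$, there is a run whose first $c\epsilon^{-1/2}$ iterates are strict local minimizers of (9) and are not $\epsilon$-KKT points. For $S_\rho$, they are the unique global minimizers.

*Proof.* Write $H(u,T)=v+F(y,T)$. If $y$ is an endpoint of $T$, the coefficients of $-(t-y)^2$ are $-\Delta^2a_j$, possibly in reverse order. Thus $F(y,T)$ equals
$$
F_0(\Delta):=S(-\Delta^2a_0,\dots,-\Delta^2a_r).
$$
We have $\max\{0,\delta-\Delta^2/3\}\le F_0(\Delta)\le\delta$.

*Step 1: local minimizers at nodes.* Let $y$ be interior to $Y$ and be the common endpoint of two subintervals of width $W$. Put $v=-F_0(W)$, so both subintervals are active.

On any other subinterval $[t',t'']$, the degree-two coefficients of $-(t-y)^2$ are
$$
-(t'-y)^2,\qquad -(t'-y)(t''-y),\qquad -(t''-y)^2 .
$$
All are at most $-W^2$. Hence $F\le\delta-W^2<F_0(W)$ there, and that subinterval is inactive.

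Let $\mu=\sum_jw_j\,j/r$, with the weights taken at $(-W^2a_j)_j$. Since $a_0=a_1$, we have $w_0=w_1\le1/2$ and so $\mu\ge1/(2r)$. The two active gradients are $(1,\pm2W\mu)$, and (10) reads
$$
\lambda_++\lambda_-=1,\qquad P'(y)+2W\mu(\lambda_+-\lambda_-)=0 .
$$
If $|P'(y)|<W/r$, both multipliers are positive. The active gradients span $\mathbb R^2$, so $(v,y)$ is then a strict local minimizer.

The midpoint gradients are $(1,\pm W)$. The residual of the midpoint test is therefore
$$
|P'(y)|\,\Big|\frac1{2\mu}-1\Big|. \tag{16}
$$

*Step 2: the residual for LSE.* For $S_\rho$, the weight $w_j$ is proportional to $e^{-za_j}$, where $z=\rho W^2$. Hence $\mu=1/2$ at $z=0$, and
$$
-\frac{d\mu}{dz}=\frac12\sum_{i,j}w_iw_j\,\frac{i-j}r\,(a_i-a_j).
$$
Every term is nonnegative. For uniform weights, the right-hand side equals $(r+2)/(12r)$. For $z\le1$, each weight is at least $e^{-1}/(r+1)$, so $-d\mu/dz\ge1/(12e^2)>1/90$. Thus $\mu\le1/2-\min\{1,z\}/90$ for all $z\ge0$, and (16) is at least
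$$
|P'(y)|\min\{1,\rho W^2\}/45. \tag{17}
$$

*Step 3: the objective and the run.* Put $W_i=2^{1-i}/n_0$. For $i\ge1$, the *nodes of level $i$* are the odd multiples of $W_i$ in $Y$. The endpoints of $Y$ have level $0$.

Fix $m\ge1$ and put $\eta=W_m/(50r)$. Choose a polynomial $\chi$ with $\chi(y)=y-2i$ at every node of level $i\le m$. Define
$$
P(y)=\frac{\eta W_m}{2\pi}\sin\frac{2\pi y}{W_m}+\tau\chi(y).
$$
Take $\tau>0$ so small that $|P'|\le2\eta$ and $|P''|\le1$ on $Y$, and $P'\ge\eta/2$ at all nodes of level at most $m$. For $S_\rho$, the function $F_0$ is strictly decreasing, and we also require
$$
2\tau\max_Y|\chi|<\min_{1\le i\le m}\big(F_0(W_i/2)-F_0(W_i)\big). \tag{18}
$$

Visit the nodes of levels $1,\dots,m$, one level at a time and from left to right. At each visit, bisect the two adjacent subintervals. When a node $y$ of level $i$ is due, the subintervals of $Y$ have width $W_i/2$ to the left of $y-W_i$ and width $W_i$ to the right of it.

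By Step 1, $(-F_0(W_i),y)$ is a strict local minimizer whose active subintervals are exactly the two adjacent ones. So these visits form a run of Algorithm 1 for as long as the test fails. There are $2^m-1\ge1/(n_0W_m)$ visits, and each adds two subintervals.

*Step 4: global optimality for LSE.* Let $y$ be the node that is due, and let $i$ be its level. Let $(v',y')$ be feasible for the current subproblem. Choose a subinterval $T\subset Y$ containing $y'$, and let $\hat y$ be an endpoint of $T$ nearest to $y'$. Lemma 4 in the Appendix gives
$$
F(y',T)\ge F_0(\Delta)+\frac{\Delta}{12r}|y'-\hat y| .
$$
We have $|P'|\le2\eta<\Delta/(12r)$, because $\Delta\ge W_m/2$. The sine term of $P$ vanishes at $\hat y$. Therefore
$$
-v'+P(y')\ge F(y',T)+P(y')\ge F_0(\Delta)+\tau\chi(\hat y),
$$
and the second inequality is strict unless $y'=\hat y$.

If $\Delta=W_i/2$, the right-hand side exceeds $F_0(W_i)+\tau\chi(y)$ by (18). If $\Delta=W_i$, then $\hat y$ either has a lower level or is a node of level $i$ with $\hat y\ge y$. In both cases $\chi(\hat y)\ge\chi(y)$, with equality only for $\hat y=y$. Thus $(-F_0(W_i),y)$ is the unique global minimizer.

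*Step 5: the choice of $m$.* For (a), take the largest $m$ with $W_m>4500r/\Gamma$. By (17), the residual at every visit is at least
$$
\frac{\min\{W_m,\rho W_m^3\}}{4500r}>\epsilon .
$$
So the test fails at least $\Gamma/(9000rn_0)$ times.

For (b), take the largest $m$ with $W_m\ge600r\sqrt\epsilon$. Then $P'(y)\ge6\sqrt\epsilon$ at every visit. Suppose that (2) held at a visited point $(v,y)$. Since $v\le0$, every time with a positive multiplier would satisfy $|t_i-y|\le\sqrt\epsilon$. The $v$-component of (2) would give $\sum_i\nu_i\le1+\epsilon$. The $y$-component would then give
$$
|P'(y)|\le\epsilon+2(1+\epsilon)\sqrt\epsilon<6\sqrt\epsilon,
$$
a contradiction. ∎

**Remark 2.** For LSE, $F_0(W/2)>F_0(W)$. Bisection can thus make the upper bound function more conservative, which draws the global minimizer to the subintervals that are still coarse. Theorem 3 makes no claim about a particular warm-started local solver. The next example leaves the solver no choice.

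**Example 2.** For a smoothing with bias $\delta$, take $B_U=1$ and consider
$$
\min_{u\in[-1,1]}\ -u\quad\text{s.t.}\quad u\cos t-\delta\le0\quad(t\in I). \tag{19}
$$

**Theorem 4.** For every $q\ge3$, every $r\ge q-1$, every smoothing and every partition, the approximation problem for (19) has a unique local minimizer. It passes the midpoint test only if the partition has at least $\epsilon^{-1/2}/10$ subintervals. Consequently, for $\delta\le3\epsilon/4$, Algorithm 1 with that test needs at least $\epsilon^{-1/2}/10-O(\epsilon^{-1/3})$ iterations.

*Proof.* Let $\beta=(\beta_j)$ be the Bernstein coefficients on $T$ of the Taylor polynomial of $\cos t$. Then
$$
H(u,T)=S(u\beta)-\delta+\bar R(T).
$$
By Section 2.2 and $t_T\le1-\Delta/2$,
$$
\beta_j\ge\cos(1-\Delta/2)+1-e^{\Delta/2}\ge1/5 .
$$
The last inequality holds at $\Delta=0$ and $\Delta=1$, and hence between them by concavity. Averaging the Taylor polynomial over $T$ gives an alternating sum, so
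$$
\bar\beta\le\Big(1-\frac{\Delta^2}{24}+\frac{\Delta^4}{1920}\Big)\cos t_T\le\Big(1-\frac{\Delta^2}{25}\Big)\cos t_T. \tag{20}
$$
Thus $\partial_uH\ge1/5$, and for $u\le0$ equation (3) yields
$$
u+\bar R(T)\le H(u,T)\le u/5+\bar R(T). \tag{21}
$$
Since $0<\bar R(T)\le1/48$, the feasible set is $[-1,u^*]$ for some $u^*\in(-1,0)$. Its right endpoint is the unique local minimizer. The multipliers satisfy $\sum_T\lambda_T\partial_uH(u^*,T)=1$, so their sum is at most $5$.

Let $W$ be the largest width in the partition. Apply the left side of (21) to a widest subinterval and the right side to an active subinterval $T$. This gives
$$
5\bar R(T)\ge|u^*|\ge(W/2)^q/q! .
$$
Hence $\Delta(T)\ge5^{-1/q}W\ge W/2$.

The function $H(\cdot,T)$ is convex and $u^*<0$. Therefore $\partial_uH(u^*,T)\le\partial_uH(0,T)=\bar\beta$. By (20),
$$
\cos t_T\ge(1+W^2/100)\,\partial_uH(u^*,T).
$$
The residual $\sum_T\lambda_T\cos t_T-1$ is thus at least $W^2/100$. Passing the test requires $W\le10\sqrt\epsilon$, which gives the bound on the number of subintervals.

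Finally, Case 2 never occurs, and each iteration selects one subinterval. After $K$ iterations there are at most $n_0+K+1/\Delta_*$ subintervals, and $1/\Delta_*=O(\epsilon^{-1/3})$. ∎

Table 1 collects the matching bounds. The constants have not been optimized.

**Table 1.** Worst-case numbers of iterations and subintervals under Assumptions 1–3, for fixed $q\ge3$ and $r$, with $\delta\le3\epsilon/4$.

| Problems | Smoothing | Test | Worst case | Theorems |
|---|---|---|---|---|
| General | LSE | Midpoint | $\Theta(\min\{(\rho/\epsilon)^{1/3},1/\epsilon\})$ | 1(a), 3(a) |
| Convex | LSE, $\rho=\Theta(1/\epsilon)$ | Midpoint | $\Theta(\epsilon^{-1/2})$ | 2, 4 |
| General | Flat, $\delta=\epsilon/2$ | Midpoint | $\Theta(\epsilon^{-1/2})$ | 1(b), 4 |
| General | Any | Weighted | $\Theta(\epsilon^{-1/2})$ | 1(c), 3(b) |

## 6. Conclusion

With its best smoothing parameter, the Taylor–Bernstein algorithm has worst-case cost $\Theta(\epsilon^{-2/3})$ for every fixed Taylor order $q\ge3$. Convexity, the flat smoothing and the weighted test each reduce this to $\Theta(\epsilon^{-1/2})$. In Example 1, the Bernstein enclosure creates spurious local minimizers at the nodes. For this reason, no change of order, symmetric convex smoothing or stopping test gives a smaller exponent.

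The lower bounds concern this family of algorithms and do not apply to all methods for path constraints. Two questions remain open here: whether a single instance attains the exponent $2/3$ for all small $\epsilon$, and what the exponent is for warm-started descent solvers.

## Appendix A. The LSE Bound Inside a Subinterval

**Lemma 4.** In Example 1 with $S=S_\rho$, every $y\in T$ satisfies
$$
F(y,T)\ge F_0(\Delta)+\frac{\Delta}{12r}\operatorname{dist}(y,\partial T).
$$

*Proof.* By symmetry, let $y$ lie at distance $s\Delta$ from the left endpoint, with $0<s\le1/2$. Put $z=\rho\Delta^2$. Then $F(y,T)=\Delta^2Q(s)$, where
$$
Q(s)=\frac1z\ln\sum_{j=0}^r\exp\big(z(-s^2+2sj/r-a_j)\big).
$$
We must show that $Q(s)-Q(0)\ge s/(12r)$.

*The case $r=2$.* Differentiation gives
$$
Q'(s)+2s-\frac12=\frac{e^{zs}-1+3e^{z(2s-1)}}{2(1+e^{zs}+e^{z(2s-1)})}\ge\frac{1-e^{-zs}+3e^{-z}}6\ge\frac s6 .
$$
The first inequality bounds the denominator by $6e^{zs}$. The second uses $1-e^{-zs}\ge s(1-e^{-z})$. Integrating yields $Q(s)-Q(0)\ge s/2-11s^2/12\ge s/24$.

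*The case $r\ge3$.* Put $\alpha=(r-1)s$ and $\zeta=z/(r(r-1))$. Completing the square gives
$$
Q(s)=\frac{\alpha(1-s)+1/4}{r(r-1)}+\frac{\ln G(\alpha)}z,\qquad G(\alpha)=\sum_{j=0}^re^{-\zeta(j-1/2-\alpha)^2}.
$$

Suppose that $\alpha>1/2$. Let $\omega$ be the largest multiple of $1/2$ strictly below $\alpha$, and put $\alpha'=2\omega-\alpha\in[0,\omega)$. The points $j-1/2$ with $0\le j\le2\omega+1$ are symmetric about $\omega$. They all occur in $G$, because $2\omega+1\le r$. The remaining points are closer to $\alpha$ than to $\alpha'$. Hence $G(\alpha)\ge G(\alpha')$.

This reflection preserves $g=\operatorname{dist}(\alpha,\mathbb Z)$. Repeating it finitely many times gives $G(\alpha)\ge G(g)$, which is trivially true when $\alpha\le1/2$.

Now take weights $w_j$ proportional to $e^{-\zeta(j-1/2)^2}$. Since $w_0=w_1$, we have $\sum_jw_j(j-1/2)\ge0$. Jensen's inequality gives
$$
\frac{G(g)}{G(0)}=\sum_jw_je^{\zeta(2g(j-1/2)-g^2)}\ge e^{-\zeta g^2}.
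$$
Consequently,
$$
Q(s)-Q(0)\ge\frac sr\Big(1-s-\frac{g^2}\alpha\Big).
$$
It remains to check that $s+g^2/\alpha\le3/4$. We use $s\le\min\{\alpha/2,1/2\}$.

- If $\alpha\le1/2$, then $g=\alpha$, and the sum is at most $3\alpha/2\le3/4$.
- If $1/2\le\alpha\le1$, then $g^2/\alpha\le1-\alpha$, and the sum is at most $1-\alpha/2\le3/4$.
- If $\alpha\ge1$, the sum is at most $1/2+1/4$.

Thus $Q(s)-Q(0)\ge s/(4r)$. ∎
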